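# Quantifying the Empirical Wasserstein Distance to a Set of Measures: Short Proofs of Duality and the Limit Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the optimal transport cost between an empirical measure and the set of measures that agree with a target on a class of test functions. Si, Blanchet, Ghosh and Squillante proved a strong duality theorem and a central limit theorem for this cost. We give short, mutually independent proofs of both under the original hypotheses. For duality, we obtain an optimal coupling as a supergradient of the dual value with respect to the cost function. For the limit theorem, we show that its hypotheses force the test functions to span a finite-dimensional space. The cost can then be bounded from below by Taylor's formula and from above by moving the sample points. No minimax theorem and no empirical process theory are used.

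## 1 Introduction

This paper concerns the robust Wasserstein profile function

$$R_n=\inf_P\{\mathcal D_c(P,P_n):\ \mathbb E_P[f(X)]=\mathbb E_{P_*}[f(X)]\text{ for all }f\in\mathcal B\}.$$

Here $P_n$ is the empirical measure of i.i.d. samples $X_1,\dots,X_n$ from $P_*$, $\mathcal D_c$ is an optimal transport cost, and $\mathcal B$ is a class of test functions, called the hypothesis class. Si et al. [10] have two principal results on $R_n$: a dual formula and a limit law for $nR_n$. We prove both in full, keeping their theorem numbers.

Our first contribution is a proof of the dual formula (Theorem 1) from a single inequality, tested in three directions. The proof in [10] uses a Lagrangian with three multipliers, Prokhorov's theorem and Sion's minimax theorem, and then eliminates two of the multipliers. Ours uses only the Hahn–Banach and Riesz theorems. One more paragraph gives the non-compact version (Theorem 3).

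Our second contribution is an elementary proof of the limit law (Theorem 2). The proof in [10] starts from strong duality and passes through four propositions and three lemmas, involving Donsker classes, Glivenko–Cantelli classes and Oppenheim's inequality. Ours uses calculus, the contraction principle, and the ordinary law of large numbers and central limit theorem. It begins with the observation that the derivative bound assumed in [10] makes the span of $\mathcal B$ finite dimensional. We have not found this observation in the literature.

Several earlier works are close to ours. Edwards [5] proves Kantorovich duality by the Hahn–Banach theorem. Cheridito et al. [4] represent subgradients of increasing convex functionals by measures, and Bartl et al. [1] apply this to dual transport problems. Our duality proof is an instance of that known method, arranged so that the expectation constraints require no extra step. In comparison, Zaev [12] treats linear constraints by first establishing unconstrained duality and then making a minimax exchange, and Ekren and Soner [6] develop an abstract theory of constrained transport.

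For finitely many constraints, the limit law is due to Blanchet et al. [2]. It is surveyed by Blanchet et al. [3] and refined by Lin et al. [7]. The quadratic approximation of $R_n$, and the picture of sample points moving a distance of order $n^{-1/2}$, come from these works. Their arguments first establish duality and then localize and expand a nested supremum. We prove the finite-dimensional statement directly in the primal problem, including the effect of the boundary, and use none of their results. Our fixed-point step is borrowed from the usual proof of the inverse function theorem. Sampling a function space on a fine grid, which we use to bound the dimension, is also a classical device; see, e.g., [11].

Section 2 states the duality theorem, Section 3 the limit theorem, and Section 4 the non-compact extension. Section 5 concludes. Complete proofs are in Appendix A.

**Notation.** We abbreviate $\mathbb E_P[f(X)]$ to $Pf$. The Euclidean, operator and supremum norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_\infty$. The continuous functions, bounded continuous functions and Borel probability measures on $\Omega$ are $\mathcal C(\Omega)$, $\mathcal C_b(\Omega)$ and $\mathcal P(\Omega)$. We put $(g\oplus u)(z,x)=g(z)+u(x)$ and write $\Rightarrow$ for convergence in distribution.

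## 2 Main Duality Result

### 2.1 Wasserstein Distance

Let $\Omega\subseteq\mathbb R^d$ be closed and let $c$ be a cost function on $\Omega\times\Omega$. For $P,Q\in\mathcal P(\Omega)$, set

$$\mathcal D_c(P,Q)=\inf\Big\{\int c\,\mathrm d\pi:\ \pi\in\mathcal P(\Omega\times\Omega)\text{ has first marginal }P\text{ and second marginal }Q\Big\}.$$

When $c(z,x)=|z-x|^2$, this is the square of the Wasserstein distance of order 2.

### 2.2 Strong Duality

Fix $P_*,P_0\in\mathcal P(\Omega)$, and let $\mathcal{LB}$ be the linear span of $\mathcal B$. As in [10], we may suppose that $1\in\mathcal B$.

**Assumption 1.** *We have $\mathcal B\subseteq\mathcal C(\Omega)\cap L_1(P_*)$. The cost $c$ is continuous, non-negative and zero on the diagonal.*

Call $P\in\mathcal P(\Omega)$ *feasible* if $Pf=P_*f$ for every $f\in\mathcal B$, and define

$$R_0=\inf_{P\text{ feasible}}\mathcal D_c(P,P_0),\qquad f^c(x)=\sup_{z\in\Omega}\{f(z)-c(z,x)\}.$$

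**Theorem 1** ([10, Theorem 1]). *If Assumption 1 holds and $\mathcal B\subseteq L_1(P_0)$, then*

$$R_0\ \ge\ \sup_{f\in\mathcal{LB}}\{P_*f-P_0f^c\}.\tag{1}$$

*If $\Omega$ is compact, equality holds.*

The idea is to regard the right side of (1) as a concave function of $c$. Any supergradient of this function turns out to be an optimal coupling. The proof is in Appendix A.1.

## 3 Statistical Convergence

We now take $P_0=P_n$ and $c(z,x)=|z-x|^2$. Given $\theta_1,\dots,\theta_K\in\mathbb R^d$, let $\mathcal B=\bigcup_{j=1}^K\mathcal B_j$, where $\mathcal B_j$ is an arbitrary subset of $\{g(\theta_j^\top\cdot)|_\Omega:g\in\mathcal C^2(\mathbb R)\}$. Write $\mathcal{LB}_j$ for the linear span of $\mathcal B_j$. The remaining hypotheses of [10] are the following.

**Assumption 2.** *There is $M\in(0,\infty)$ such that, for every $j$ and every $g(\theta_j^\top\cdot)\in\mathcal{LB}_j$,*

$$\sup_{x\in\Omega}|g''(\theta_j^\top x)|\le M\Big(\int_\Omega g'(\theta_j^\top x)^2\,\mathrm dx\Big)^{1/2}.$$

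**Assumption 3.** *The set $\Omega$ is compact and convex. The measure $P_*$ has a Lebesgue density bounded below on $\Omega$ by a positive constant. The $\theta_j$ are linearly independent unit vectors.*

**Theorem 2** ([10, Theorem 2]). *Under Assumptions 1–3,*

$$nR_n\ \Rightarrow\ \sup_{f\in\mathcal{LB}}\big\{-2H^f-P_*|\nabla f|^2\big\},$$

*where $H$ is the centered Gaussian process with $\operatorname{cov}(H^f,H^g)=\operatorname{cov}_{P_*}(f(X),g(X))$.*

As usual, the supremum refers to a separable version of $H$.

*Sketch of proof.* Assumption 2 implies that a function in $\mathcal{LB}_j$ is determined by its values and derivatives on a fixed finite grid. The constraints thus reduce to one vector equation $PF=P_*F$. With $F$ suitably normalized, correcting the error $\xi_n=P_*F-P_nF$ costs $(1+o(1))|\xi_n|^2$, and the classical central limit theorem applies to $\xi_n$. The full proof is in Appendix A.2. $\square$

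**Remark 1.** Finite dimensionality is a consequence of the hypotheses of [10], which impose Assumption 2 on the whole linear span $\mathcal{LB}_j$. Thus Theorem 2, although presented there as a result on infinite-dimensional classes, applies only to finite-dimensional ones. The $n^{-1/2}$ bound in [10, Theorem 4] does not use Assumption 2, and we do not treat it here.

## 4 Extension to Non-Compact Spaces

The duality argument also works on $\mathbb R^d$ when the cost prevents mass from escaping to infinity.

**Theorem 3.** *Let $\Omega=\mathbb R^d$ and $\mathcal B\subseteq\mathcal C_b(\mathbb R^d)$, and let Assumption 1 hold. Suppose that, for every $x$, the function $c(\cdot,x)$ is $P_*$-integrable and has compact sublevel sets. Then*

$$R_n=\sup_{f\in\mathcal{LB}}\{P_*f-P_nf^c\}.$$

This contains [10, Theorem 3], where $\mathcal B$ consists of the bounded continuous functions of $K$ linear projections. The proof is in Appendix A.3.

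## 5 Discussion

The proof of Theorem 2 identifies the limit as a finite weighted sum of independent $\chi^2_1$ variables. The weights are the eigenvalues of the covariance matrix of $F(X)$, with $F$ normalized as in (A.3) below. The proof never uses the linear independence of the $\theta_j$, so any finite number of directions is allowed. A limit law for classes of infinite dimension would need a hypothesis other than Assumption 2.

## References

[1] D. Bartl, P. Cheridito, M. Kupper and L. Tangpi. Duality for increasing convex functionals with countably many marginal constraints. arXiv:1509.08988.

[2] J. Blanchet, Y. Kang and K. Murthy. Robust Wasserstein profile inference and applications to machine learning. *Journal of Applied Probability* 56, 2019.

[3] J. Blanchet, K. Murthy and V. A. Nguyen. Statistical analysis of Wasserstein distributionally robust estimators. arXiv:2108.02120.

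[4] P. Cheridito, M. Kupper and L. Tangpi. Representation of increasing convex functionals with countably additive measures. arXiv:1502.05763.

[5] D. A. Edwards. A simple proof in Monge–Kantorovich duality theory. *Studia Mathematica* 200, 2010.

[6] I. Ekren and H. M. Soner. Constrained optimal transport. arXiv:1610.02940.

[7] S. Lin, J. Blanchet, P. Glynn and V. A. Nguyen. Wasserstein projection tests: higher-order asymptotics and connections to empirical likelihood. arXiv:2408.11753.

[8] M. Reed and B. Simon. *Methods of Modern Mathematical Physics I: Functional Analysis*. Academic Press, 1980.

[9] W. Rudin. *Real and Complex Analysis*, third edition. McGraw-Hill, 1987.

[10] N. Si, J. Blanchet, S. Ghosh and M. S. Squillante. Quantifying the empirical Wasserstein distance to a set of measures: beating the curse of dimensionality. *NeurIPS*, 2020.

[11] D. Werner. A remark about Müntz spaces. Preprint, Freie Universität Berlin.

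[12] D. Zaev. On the Monge–Kantorovich problem with additional linear constraints. arXiv:1404.4962.

# Appendix A Proofs of Main Results

## Appendix A.1 Proof of Theorem 1

We use two textbook facts.

* **Hahn–Banach** [8, Theorem III.5, applied to the zero subspace]. If $q$ is a real-valued concave function on a real vector space and $q(0)=0$, then there is a linear functional $L\ge q$.
* **Riesz** [9, Theorem 2.14]. A positive linear functional on the compactly supported continuous functions of a locally compact Hausdorff space is integration against a positive Borel measure.

### Appendix A.1.1 Weak Duality

Let $f\in\mathcal{LB}$. The function $f^c$ is a supremum of continuous functions, hence Borel, and $f^c\ge f$. So $P_0f^c$ is defined in $(-\infty,\infty]$. Integrating $f(z)\le c(z,x)+f^c(x)$ against any coupling $\pi$ of a feasible $P$ with $P_0$ gives $P_*f-P_0f^c\le\int c\,\mathrm d\pi$. This proves (1).

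### Appendix A.1.2 Strong Duality in Compact Spaces

For any $k\in\mathcal C(\Omega\times\Omega)$, let

$$V(k)=\sup_{f\in\mathcal{LB}}\{P_*f-P_0f^k\},\qquad f^k(x)=\sup_z\{f(z)-k(z,x)\}.$$

The function $V$ is nondecreasing, and $V(0)\ge0$ by the choice $f=0$. It is concave, because $f^k(x)$ is jointly convex in $(f,k)$. For $g\in\mathcal{LB}$ and $u\in\mathcal C(\Omega)$ we have $f^{k+g\oplus u}=(f-g)^k-u$, so

$$V(k+g\oplus u)=V(k)+P_*g+P_0u.\tag{A.1}$$

By (1), $0\le V(c)\le R_0\le\|c\|_\infty$. Monotonicity and (A.1), with $g=0$ and $u$ constant, then give $|V(c+h)-V(c)|\le\|h\|_\infty$. Thus $V$ is finite, and Hahn–Banach provides a linear functional $L$ with

$$L(h)\ge V(c+h)-V(c)\qquad\text{for all }h\in\mathcal C(\Omega\times\Omega).\tag{A.2}$$

We make three choices of $h$.

1. For $h\ge0$, we get $L(h)\ge0$. By Riesz, $L$ is integration against a positive measure $\pi$.
2. For $h=\pm(g\oplus u)$, (A.1) gives $L(g\oplus u)=P_*g+P_0u$. Hence the second marginal of $\pi$ is $P_0$, and its first marginal is feasible.
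3. For $h=-c$, we get $L(c)\le V(c)-V(0)\le V(c)$.

Therefore $R_0\le\int c\,\mathrm d\pi\le V(c)$, which is the reverse of (1). $\square$

## Appendix A.2 Proof of Theorem 2

We state two propositions, deduce the theorem, and then prove the propositions. Note that $\Omega$ is convex and has positive volume. It is therefore the closure of its interior, and its boundary is Lebesgue-null. Also, $\sqrt{R_n}$ is the Wasserstein distance from $P_n$ to a fixed set, so it is a continuous, hence measurable, function of the sample.

**Proposition A1.** *The space $\mathcal{LB}$ is finite dimensional.*

Since the density of $P_*$ is positive, $P_*|\nabla f|^2=0$ only if $f$ is constant on $\Omega$. Thus $P_*(\nabla f^\top\nabla g)$ is an inner product on $\mathcal{LB}$ modulo constants. Choose representatives $f_1,\dots,f_m$ of an orthonormal basis. If $m=0$, both sides in Theorem 2 vanish, so suppose $m\ge1$.

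Let $F=(f_1,\dots,f_m)^\top$, and let $J$ be its $m\times d$ Jacobian. Orthonormality says that

$$P_*(JJ^\top)=I.\tag{A.3}$$

Put $\xi_n=P_*F-P_nF$. A measure $P$ is feasible exactly when $PF-P_nF=\xi_n$.

**Proposition A2.** *Almost surely, $R_n=(1+o(1))|\xi_n|^2$.*

*Proof of Theorem 2.* The central limit theorem in $\mathbb R^m$ gives $\sqrt n\,\xi_n\Rightarrow W\sim\mathcal N(0,\operatorname{cov}_{P_*}F)$. By Proposition A2 and Slutsky's lemma, $nR_n\Rightarrow|W|^2$.

Every $f\in\mathcal{LB}$ is uniquely of the form $a+\lambda^\top F$. The process $H^f=\lambda^\top W$ is continuous, centered and Gaussian, with the required covariance. By (A.3), $P_*|\nabla f|^2=|\lambda|^2$. Hence

$$\sup_{f\in\mathcal{LB}}\{-2H^f-P_*|\nabla f|^2\}=\sup_{\lambda\in\mathbb R^m}\{-2\lambda^\top W-|\lambda|^2\}=|W|^2.\qquad\square$$

### Appendix A.2.1 Proofs of Propositions A1 and A2

*Proof of Proposition A1.* It suffices to treat one $\mathcal{LB}_j$, which we identify with a space of functions $g$ on the nondegenerate compact interval $\theta_j^\top\Omega$. Choose $\eta>0$ with $\eta M\operatorname{vol}(\Omega)^{1/2}<1$, and a finite subset $T$ of the interval such that every point of the interval is within $\eta$ of $T$.

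Suppose that $g$ and $g'$ vanish on $T$. The mean value theorem and Assumption 2 give, with norms taken over the interval,

$$\|g'\|_\infty\le\eta\|g''\|_\infty\le\eta M\operatorname{vol}(\Omega)^{1/2}\|g'\|_\infty.$$

So $g'=0$, and then $g=0$. The linear map $g\mapsto(g(t),g'(t))_{t\in T}$ therefore embeds $\mathcal{LB}_j$ in a finite-dimensional space. $\square$

*Proof of Proposition A2.* Since $F$ is $\mathcal C^2$ and $\Omega$ is compact and convex, there is a constant $C$ that bounds both $\|J\|$ and the Lipschitz constant of $J$ on $\Omega$. Set

$$A_n=P_n(JJ^\top),\qquad S_n=\{i\le n:\operatorname{dist}(X_i,\partial\Omega)>2C|\xi_n|\}.$$

By the strong law of large numbers, almost surely

$$\xi_n\to0,\qquad A_n\to I,\qquad \#S_n/n\to1.$$

For the last limit, fix an integer $\ell\ge1$. Eventually $2C|\xi_n|<1/\ell$, so $\liminf\#S_n/n\ge P_*\{\operatorname{dist}(\cdot,\partial\Omega)>1/\ell\}$. This tends to 1 as $\ell\to\infty$, because $P_*(\partial\Omega)=0$. Fix a sample sequence for which the three limits hold. The rest of the proof is deterministic.

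*Upper bound.* For $\lambda\in\mathbb R^m$ with $|\lambda|\le2|\xi_n|$, let

$$z_i(\lambda)=X_i+\mathbf 1\{i\in S_n\}\,J(X_i)^\top\lambda,\qquad G(\lambda)=\frac1n\sum_{i=1}^n\big[F(z_i(\lambda))-F(X_i)\big].$$

Each point moves by at most $2C|\xi_n|$, so all $z_i(\lambda)$ lie in $\Omega$. We have $G(0)=0$ and $DG(\lambda)=\frac1n\sum_{i\in S_n}J(z_i(\lambda))J(X_i)^\top$. Comparing this matrix with $A_n$ gives

$$\|DG(\lambda)-I\|\le\varepsilon_n:=2C^3|\xi_n|+C^2(1-\#S_n/n)+\|A_n-I\|\ \longrightarrow\ 0.$$

Thus $\Phi(\lambda)=\xi_n+\lambda-G(\lambda)$ is $\varepsilon_n$-Lipschitz, and $|\Phi(\lambda)|\le|\xi_n|+\varepsilon_n|\lambda|$. Once $\varepsilon_n\le1/2$, it is a contraction of the closed ball $|\lambda|\le2|\xi_n|$ into itself. Its fixed point $\lambda_n$ satisfies

$$G(\lambda_n)=\xi_n,\qquad|\lambda_n|\le|\xi_n|/(1-\varepsilon_n).$$

The equation says that the empirical measure of the points $z_i(\lambda_n)$ is feasible. Consequently,

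$$R_n\le\frac1n\sum_{i=1}^n|z_i(\lambda_n)-X_i|^2\le\lambda_n^\top A_n\lambda_n\le(1+o(1))|\xi_n|^2.$$

In particular, $R_n\to0$.

*Lower bound.* Let $(Z,X)$ couple a feasible measure with $P_n$, and put $r^2=\mathbb E|Z-X|^2$, the expectation being over this coupling. For every unit vector $v$, Taylor's formula and the Cauchy–Schwarz inequality give

$$v^\top\xi_n=\mathbb E\big[v^\top(F(Z)-F(X))\big]\le\mathbb E\big[v^\top J(X)(Z-X)\big]+Cr^2\le\|A_n\|^{1/2}r+Cr^2.$$

Taking the supremum over $v$ and the infimum over all such couplings, we obtain

$$|\xi_n|\le\big(\|A_n\|^{1/2}+C\sqrt{R_n}\big)\sqrt{R_n}=(1+o(1))\sqrt{R_n}.\qquad\square$$

## Appendix A.3 Proof of Theorem 3

Let $E=\mathbb R^d\times\{X_1,\dots,X_n\}$ and $P_0=P_n$. Define $V(k)$ as in Appendix A.1.2, now for continuous $k$ on $E$ that are bounded below. Monotonicity, concavity and (A.1) hold as before, and $0\le V(c)\le R_n\le\int c\,\mathrm d(P_*\otimes P_n)<\infty$. So there is a linear functional $L$ satisfying (A.2) on $\mathcal C_b(E)$. The first two choices of $h$ show that $L$ is positive and that $L(g\oplus u)=P_*g+P_nu$. The choice $h=-\min(c,a)$ gives

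$$L(\min(c,a))\le V(c)\qquad\text{for all }a>0.\tag{A.4}$$

By Riesz, a positive measure $\pi$ represents $L$ on compactly supported functions. The functions $\varphi_a=1-\min(c,a)/a$ have compact support in $E$ and increase to 1 as $a\to\infty$. For $h\in\mathcal C_b(E)$, positivity and (A.4) give

$$\Big|L(h)-\int h\varphi_a\,\mathrm d\pi\Big|=|L(h(1-\varphi_a))|\le\|h\|_\infty V(c)/a.$$

Let $a\to\infty$. With $h=1$, monotone convergence shows that $\pi$ has mass $L(1)=1$. Dominated convergence then gives $L(h)=\int h\,\mathrm d\pi$ for all $h\in\mathcal C_b(E)$. Hence $\pi$ couples a feasible measure with $P_n$. Finally, (A.4) and monotone convergence yield $R_n\le\int c\,\mathrm d\pi\le V(c)$, and (1) gives equality. $\square$
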